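# A time-independent viscosity operator and its bounded perturbation resilience

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded perturbation resilience is defined for a single algorithmic operator, but the viscosity algorithm needs an iteration counter, and summable perturbations never change its limit. We remove the counter by making the viscosity parameter proportional to the length of the step it produces. For every nonexpansive self-mapping of a uniformly smooth Banach space with a fixed point, this gives one Lipschitz operator, costing one evaluation of the mapping, whose orbits converge strongly to a fixed point from every starting point and under all summable perturbations. The viscosity term may come from any anchor, or from a contraction at bounded distance from the mapping. For bounded orbits we estimate the residual under arbitrary perturbations. In the worst case, no choice of viscosity parameters improves this estimate by more than a constant factor. For averaged mappings on a Hilbert space that satisfy a linear error bound, the operator retains the effect of the perturbations, so it can be superiorized.

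**Keywords:** bounded perturbation resilience; viscosity algorithm; feedback parameters; superiorization

## 1 Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$, possibly $C=X$. The mapping $T:C\to C$ is nonexpansive, that is,
$$\|Tx-Ty\|\le\|x-y\|,\quad \forall x,y\in C,$$
and its fixed point set $Fix(T)$ is nonempty. We call $f$ a $\rho$-contraction on a set if it is Lipschitz there with constant $\rho\in[0,1)$.

Iterating the single operator $(I+T)/2$ need not give strong convergence, even in a Hilbert space [1]. Halpern's algorithm [2] and Moudafi's viscosity algorithm [3],
$$x^{k+1}=\alpha_kf(x^k)+(1-\alpha_k)Tx^k, \tag{1}$$
obtain strong convergence by changing the operator at every step. Here $f$ is a contraction, constant in Halpern's case. The usual conditions on $\{\alpha_k\}\subset[0,1]$ are

(C1) $\alpha_k\to0$;

(C2) $\sum_k\alpha_k=\infty$;

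(C3) $\sum_k|\alpha_{k+1}-\alpha_k|<\infty$.

The superiorization methodology [4] inserts summable perturbations into an algorithm in order to lower an objective function at the limit. It rests on the following notion. Suppose that all orbits of an operator $A$ converge to solutions of a problem. Then $A$ is *bounded perturbation resilient* if the same holds for every sequence
$$y^{k+1}=A(y^k+e^k),\qquad \|e^k\|\le\beta_k, \tag{2}$$
with $\sum_k\beta_k<\infty$. We always require $y^k+e^k\in C$, which is no restriction when $C=X$.

Dong, Zhao and He [5] proved resilience of a variant of (1) in Hilbert spaces and introduced its superiorized version. Two features of their result motivate this article. First, the definition concerns one operator, whereas their algorithm uses a sequence of operators. Second, their limit is always the solution $x^*\in Fix(T)$ of
$$\langle x^*-f(x^*),x-x^*\rangle\ge0,\quad\forall x\in Fix(T), \tag{3}$$
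whatever objective function is used. Condition (C2) erases the perturbations. We therefore ask:

> Is there a single viscosity operator, using one evaluation of $T$ and no counter or memory, that converges strongly from every starting point and is bounded perturbation resilient? Can superiorization change its limit?

The closest earlier work is the adaptive Halpern iteration of He, Xu, Dong and Mei [6]; see also [7]. Its parameter depends only on the current iterate and the anchor. In Hilbert spaces it converges strongly, with residual $O(1/k)$, when started at the anchor. He and Dong [8] allow other starting points that satisfy a sign condition. This iteration is not resilient (Remark 3.2). Haugazeau's method [9] is also time-independent, but it must be started at the anchor. The adaptive rules in [10, 11] keep information from earlier iterations, and the estimates for inexact Halpern iterations in [12] concern preassigned parameters. We know of no earlier operator with the properties asked for above.

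Our aim is to construct such an operator. Section 2 defines it. Section 3 proves strong convergence and resilience in uniformly smooth spaces. Section 4 shows that, on bounded orbits, it responds to perturbations of any size as well as the best parameters in (1), up to a constant factor in the worst case. Section 5 shows that superiorization acts on its limit for averaged mappings with an error bound in Hilbert spaces.

We shall use two known results.

**Lemma 1.1** ([13]) *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\gamma_k)a_k+\gamma_k\delta_k+\beta_k$, where $\gamma_k\in[0,1]$, $\sum\gamma_k=\infty$, $\limsup\delta_k\le0$, $\beta_k\ge0$ and $\sum\beta_k<\infty$. Then $a_k\to0$.*

**Lemma 1.2** ([14, 15]) *Let $X$ be uniformly smooth. There is a nonexpansive retraction $Q$ of $C$ onto $Fix(T)$ that is sunny, so that $Q(Qu+t(u-Qu))=Qu$ for $u\in C$ and $t\in[0,1]$. If $u,z^0\in C$ and $\{\alpha_k\}\subset[0,1]$ satisfies* (C1)–(C3)*, then the sequence $z^{k+1}=\alpha_ku+(1-\alpha_k)Tz^k$ converges strongly to $Qu$.*

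In a Hilbert space, $Q$ is the metric projection onto $Fix(T)$.

## 2 The feedback viscosity operator

Fix $p\in Fix(T)$ and write $C_R=\{x\in C:\|x-p\|\le R\}$. We assume that $f:C\to C$ has the following properties:

(H1) $f$ is a contraction on each bounded subset of $C$, with a constant that may depend on the subset;

(H2) $\|f(x)-Tx\|\le M$ for all $x\in C$, where $M>0$;

(H3) there is $R_0$ such that $f(C_R)\subset C_R$ for all $R\ge R_0$.

By (H1), $f$ is nonexpansive. The algorithm uses $M$, but not $p$, $R_0$ or any contraction constant.

**Example 2.1** Every $\rho$-contraction on $C$ satisfies (H1) and (H3), with $R_0=\|f(p)-p\|/(1-\rho)$. It satisfies (H2) if $C$ is bounded, or if $T$ and $f$ have bounded ranges.

Condition (H2) excludes many contractions on unbounded sets, and we do not treat those. The next example, however, applies to every $T$ and needs no prior information.

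**Example 2.2** Choose any $u\in C$ and $M>0$, and put
$$f(x)=Tx+\frac{M}{M+\|u-Tx\|}\,(u-Tx).$$
Then (H2) holds. Since $f(x)$ lies on the segment $[Tx,u]$, (H3) holds with $R_0=\|u-p\|$.

To check (H1), write $f(x)=u+h(Tx-u)$, where $h(z)=\|z\|z/(M+\|z\|)$. For $r=\|z\|\ge r'=\|z'\|$,
$$\begin{aligned}\|h(z)-h(z')\|&\le\frac{r}{M+r}\|z-z'\|+\frac{M(r-r')r'}{(M+r)(M+r')}\\&\le\Big(1-\frac{M^2}{(M+r)(M+r')}\Big)\|z-z'\|.\end{aligned}$$
With this $f$, step (1) is a Halpern step with anchor $u$.

Now fix a gain $\varepsilon\in(0,1)$, and put
$$\theta=\varepsilon/M,\qquad W_\alpha=\alpha f+(1-\alpha)T.$$
Each $W_\alpha$, $\alpha\in[0,1]$, is nonexpansive, and $\|W_\alpha x-W_{\alpha'}x\|\le M|\alpha-\alpha'|$. For fixed $x$, the function $\alpha\mapsto\min\{1,\theta\|W_\alpha x-x\|\}$ is therefore an $\varepsilon$-contraction of $[0,1]$. Let $\alpha(x)$ be its unique fixed point.

**Definition 2.1** The *feedback viscosity operator* is $Ax=W_{\alpha(x)}x$. Equivalently,
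$$Ax=\alpha(x)f(x)+(1-\alpha(x))Tx,\qquad \alpha(x)=\min\{1,\theta\|Ax-x\|\}. \tag{4}$$
We write $d(x)=\|Ax-x\|$.

Only the scalar $\alpha(x)$ is implicit, so $T$ and $f$ are each evaluated once. In a Hilbert space, with $r=Tx-x$ and $g=f(x)-Tx$, solving a quadratic equation gives
$$\alpha(x)=\min\left\{1,\ \frac{\theta^2\langle r,g\rangle+\theta\sqrt{\theta^2\langle r,g\rangle^2+(1-\theta^2\|g\|^2)\|r\|^2}}{1-\theta^2\|g\|^2}\right\}.$$
By (H3), $A$ maps $C_R$ into itself for every $R\ge R_0$.

**Lemma 2.1** *Let $L=2/(1-\varepsilon)$ and $x,y\in C$.*

(i) *We have $\|Ax-Tx\|\le\varepsilon d(x)$. Hence*
$$(1-\varepsilon)d(x)\le\|x-Tx\|\le(1+\varepsilon)d(x),$$
*and $Fix(A)=Fix(T)$.*

(ii) *We have $|d(x)-d(y)|\le L\|x-y\|$ and $\|Ax-Ay\|\le\frac{1+\varepsilon}{1-\varepsilon}\|x-y\|$.*

(iii) *If $f$ is a $\rho$-contraction on $\{x,Ax\}$, then*
$$(1+\varepsilon)\big(d(x)-d(Ax)\big)\ge(1-\alpha(x))\big(d(x)-\|TAx-Tx\|\big)+(1-\rho)\alpha(x)d(x). \tag{5}$$
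*In particular, with $\gamma=(1-\rho)/(1+\varepsilon)$,*
$$d(Ax)\le d(x)-\gamma\,\alpha(x)d(x). \tag{6}$$

*Proof* (i) By (H2) and (4), $\|Ax-Tx\|\le M\alpha(x)\le\varepsilon d(x)$. The rest follows from the triangle inequality.

(ii) By (4), $M|\alpha(x)-\alpha(y)|\le\varepsilon|d(x)-d(y)|$. Hence
$$\|Ax-Ay\|\le\|W_{\alpha(x)}x-W_{\alpha(x)}y\|+\varepsilon|d(x)-d(y)|. \tag{7}$$
It follows that
$$|d(x)-d(y)|\le\|x-y\|+\|Ax-Ay\|\le2\|x-y\|+\varepsilon|d(x)-d(y)|.$$
This gives the first estimate, and (7) then gives the second.

(iii) Write $\alpha=\alpha(x)$, $d=d(x)$ and $d'=d(Ax)$. Taking $y=Ax$ in (7), we obtain
$$d'\le(1-\alpha)\|TAx-Tx\|+\alpha\rho d+\varepsilon|d'-d|.$$
Since $\|TAx-Tx\|\le d$, we have $d'-d\le\varepsilon|d'-d|$. As $\varepsilon<1$, this forces $d'\le d$. Substituting $|d'-d|=d-d'$ and rearranging gives (5). The first term on the right of (5) is nonnegative, so (6) follows. □

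## 3 The bounded perturbation resilience of the feedback viscosity operator

Let $X$ be uniformly smooth. The mapping $Q\circ f$ is a contraction of $C_R$ into itself for every $R\ge R_0$. It therefore has exactly one fixed point $x^*$, and $x^*\in C_{R_0}$. In a Hilbert space this point solves (3). In Example 2.2 it is $Qu$, because $Q$ is sunny.

The next theorem shows that the feedback enforces (C1) and (C3), and enforces (C2) exactly when the orbit has infinite length. The division into two cases follows the idea of [6]. The comparison with a Halpern sequence is due to Suzuki [16].

**Theorem 3.1** *Let $X$ be uniformly smooth, let* (H1)–(H3) *hold, and let $\varepsilon\in(0,1)$. For every $y^0\in C$, every sequence* (2) *with $\sum\beta_k<\infty$ converges strongly to a fixed point of $T$. More precisely, the parameters $\alpha_k=\alpha(y^k+e^k)$ satisfy* (C1) *and* (C3)*, and exactly one of the following holds:*

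(a) *$\sum\alpha_k<\infty$ and $\sum\|y^{k+1}-y^k\|<\infty$;*

(b) *$\sum\alpha_k=\infty$, $\sum\|y^{k+1}-y^k\|=\infty$, and $y^k\to x^*$.*

*Proof* Put $w^k=y^k+e^k$ and $d_k=d(w^k)$. Since $\|Ax-p\|\le\max\{\|x-p\|,R_0\}$, induction shows that all $y^k$ and $w^k$ lie in $C_R$, where
$$R=\max\{\|y^0-p\|,R_0\}+\sum_k\beta_k. \tag{8}$$
Let $f$ be a $\rho$-contraction on $C_R$. By (6) and Lemma 2.1(ii),
$$d_{k+1}\le d(Aw^k)+L\beta_{k+1}\le d_k-\gamma\alpha_kd_k+L\beta_{k+1}. \tag{9}$$

The increases of the nonnegative sequence $\{d_k\}$ are thus summable. Hence $\sum|d_{k+1}-d_k|<\infty$, and $\{d_k\}$ converges. Summing (9) also gives
$$\sum_k d_k\min\{1,\theta d_k\}<\infty,$$
so $d_k\to0$. Since $\alpha_k=\min\{1,\theta d_k\}$, conditions (C1) and (C3) follow.

For large $k$ we have $\alpha_k=\theta d_k$. Moreover, $\|y^{k+1}-y^k\|$ differs from $d_k$ by at most $\beta_k$. So the two series in the statement converge or diverge together.

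If they converge, then $y^k\to y$ for some $y\in C$, and $d(y)=\lim d_k=0$. Hence $y\in Fix(T)$.

If they diverge, then $\{\alpha_k\}$ satisfies (C1)–(C3). Define
$$z^0=f(x^*),\qquad z^{k+1}=\alpha_kf(x^*)+(1-\alpha_k)Tz^k.$$
By Lemma 1.2, $z^k\to Qf(x^*)=x^*$. Furthermore,
$$\begin{aligned}\|y^{k+1}-z^{k+1}\|&\le\alpha_k\rho\|w^k-x^*\|+(1-\alpha_k)\|w^k-z^k\|\\&\le\big(1-(1-\rho)\alpha_k\big)\|y^k-z^k\|+\alpha_k\|z^k-x^*\|+\beta_k.\end{aligned}$$
Lemma 1.1 gives $\|y^k-z^k\|\to0$, so $y^k\to x^*$. □

Taking $C=X$ and $f$ from Example 2.2 answers the first question.

**Corollary 3.1** *Let $T$ be any nonexpansive self-mapping of a uniformly smooth Banach space with $Fix(T)\ne\emptyset$. There is a Lipschitz operator $A$, with $Ax$ determined from $x$ and $Tx$ by a rule independent of $T$, whose orbits all converge strongly to fixed points of $T$, and which is bounded perturbation resilient.*

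**Remark 3.1** No such rule can always select one prescribed fixed point. Suppose that $x\mapsto\Phi(x,Tx)$ is convergent and resilient for every constant mapping $T\equiv q$. We claim that $\Phi(q,q)=q$.

Otherwise, run the iteration for $T\equiv q$, and for $j=1,2,\dots$ wait until the orbit is within $2^{-j}$ of $q$ and then perturb it onto $q$. These perturbations are summable, yet the orbit visits $\Phi(q,q)\neq q$ infinitely often. This proves the claim. Consequently, for every $T$, the rule leaves each point of $Fix(T)$ fixed.

**Remark 3.2** The rule of [6] is
$$x^+=Tx+\lambda(u-Tx),\qquad\lambda=\frac{\|x-Tx\|^2}{2\langle x-Tx,u-Tx\rangle}.$$
It satisfies $\|x^+-Tx\|=\|x^+-x\|$, which corresponds to gain $1$ in Lemma 2.1(i). Resilience fails for this rule.

Take $T\equiv0$ on $\mathbb R^2$ and $u=(1,0)$. For $0<t\le1$, the rule sends $(t,0)$ to $(t/2,0)$, and sends $(t,\sqrt{2t-t^2})$ to $u$. Start at $u$, and on the $j$th descent add $(0,\sqrt{2t-t^2})$ when $t=4^{-j}$. The perturbations are summable and every $\lambda$ lies in $(0,1]$, but the orbit returns to $u$ infinitely often.

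## 4 The response to perturbations of arbitrary size

In this section $X$ is any Banach space and $\{\beta_k\}$ need not be summable. Put $S_{k,0}=0$, $S_{k,n}=\beta_{k-n}+\dots+\beta_{k-1}$, and
$$\Lambda_k=\min_{0\le n\le k}\Big\{\frac1{n+1}+S_{k,n}\Big\}.$$
Without perturbations, $\Lambda_k=1/(k+1)$. This is the rate known for well-chosen preassigned parameters [17, 18]. We show that $\Lambda_k$ is the correct order for every sequence $\{\beta_k\}$, and that $A$ attains it without being told the sequence.

**Theorem 4.1** *Let* (H1)–(H3) *hold and let $\{y^k\}$ satisfy* (2)*. Suppose that $y^0$ and all $y^k+e^k$ lie in a bounded set $E\subset C$ with $A(E)\subset E$, for example a set $C_R$ with $R\ge R_0$. Let $f$ be a $\rho$-contraction on $E$, and put $D=\max\{M/\varepsilon,\operatorname{diam}E\}$. Then, for every $k$,*
$$\|y^k-Ty^k\|\le(1+\varepsilon)\min_{0\le n\le k}\left\{\frac{(1+\varepsilon)D}{(1-\rho)(n+1)}+\frac{2S_{k,n}}{1-\varepsilon}\right\}. \tag{10}$$

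*Proof* Let $\delta_j=d(y^j)$. Since $y^j$ and $Ay^j$ lie in $E$, we have $\delta_j\le D$. Define
$$\Psi(t)=t-\gamma t\min\{1,\theta t\},\qquad t\ge0.$$
Its slopes lie in $[1-2\gamma,1]$, so $\Psi$ is $1$-Lipschitz. By (6) and Lemma 2.1(ii),
$$\delta_{j+1}\le\Psi\big(d(y^j+e^j)\big)\le\Psi(\delta_j)+L\beta_j.$$

Put $c=\gamma/D$ and $\chi(t)=t/(1+ct)$. For $t\le D$ we have $\min\{1,\theta t\}\ge t/D$, and so $\Psi(t)\le t-ct^2\le\chi(t)$. Therefore
$$\delta_{j+1}\le\chi(\delta_j)+L\beta_j.$$
The function $\chi$ is increasing and $1$-Lipschitz, and its $n$th iterate is $\chi^n(t)=t/(1+nct)$. Using induction and $\delta_{k-n}\le D\le1/c$, we get
$$\delta_k\le\chi^n(\delta_{k-n})+LS_{k,n}\le\frac1{c(n+1)}+LS_{k,n}.$$
Lemma 2.1(i) now gives (10). □

**Corollary 4.1** *Let* (H1)–(H3) *hold and let* (2) *be bounded, as it is when $C$ is bounded or $\sum\beta_k<\infty$. If $\beta_k\to0$, then $\|y^k-Ty^k\|\to0$. If $\beta_k=O(k^{-s})$ with $s>0$, then*
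$$\|y^k-Ty^k\|=O\big(k^{-\min\{s,2\}/2}\big).$$

*Proof* Apply (10) with $E=C_R$ for large $R$. For the first claim, let $k\to\infty$ and then $n\to\infty$. For the second, take $n=\lfloor k^{\min\{s,2\}/2}/2\rfloor$. □

The matching lower bound uses a shift operator, a standard source of such bounds (see, e.g., [18]). The instance is fixed before the parameters are chosen. The bound therefore also covers adaptive rules, and rules that know $T$ and all the perturbations in advance.

**Theorem 4.2** *Let $k\ge1$ and $\beta_0,\dots,\beta_{k-1}\ge0$. There are a closed convex set $C$ of diameter $2\sqrt2$ in a Hilbert space, a nonexpansive $T:C\to C$ with a fixed point, a constant $f$, a point $y^0\in C$, and vectors $e^j$ with $\|e^j\|\le\beta_j$, with the following property. For all $\alpha_0,\dots,\alpha_{k-1}\in[0,1]$, the iteration*
$$y^{j+1}=W_{\alpha_j}(y^j+e^j)$$
*satisfies $y^j+e^j\in C$ and $\|y^k-Ty^k\|\ge\Lambda_k/18$.*

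*Proof* Let $m$ be the least $n\in\{1,\dots,k\}$ with $S_{k,n}\ge1/n$, and let $m=k+1$ if there is none. Then $S_{k,m-1}\le2/m$, so $\Lambda_k\le3/m$. It suffices to make the residual at least $1/(6m)$.

In $\ell^2\times\mathbb R$, take
$$C=\{\|\xi\|\le1\}\times[-1,1],\qquad T(\xi,t)=(U\xi,-t),$$
where $U$ is the right shift. Let $a\in\ell^2$ have its first $m$ coordinates equal to $m^{-1/2}$ and the others zero. Put $f\equiv y^0=(a,0)$.

Let $e^j=(0,(-1)^jb_j)$. If $m\le k$, choose $b_j\in[0,\beta_j]$ with $b_j=0$ for $j<k-m$ and $\sum b_j=1/m$. If $m=k+1$, take all $b_j=0$. Then $y^j=(\xi^j,(-1)^j\tau_j)$, where
$$\xi^{j+1}=\alpha_ja+(1-\alpha_j)U\xi^j,\qquad\tau_{j+1}=(1-\alpha_j)(\tau_j+b_j),\qquad\tau_0=0.$$
Since $\|\xi^j\|\le1$ and $0\le\tau_j+b_j\le1/m$, all perturbed points lie in $C$.

Set $\alpha_{-1}=1$ and $\pi=\prod_{j=k-m}^{k-1}(1-\alpha_j)$. If $\pi\ge1/2$, then $m\le k$ and $\tau_k\ge\pi/m$. The residual is then at least $2\tau_k\ge1/m$.

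Suppose that $\pi<1/2$. We have
$$\xi^k=\sum_{i=0}^k\omega_iU^ia,\qquad\omega_i=\alpha_{k-1-i}\prod_{j=k-i}^{k-1}(1-\alpha_j)\ge0,$$
and $\sum_{i<m}\omega_i=1-\pi>1/2$. The first $2m$ coordinates of $\xi^k$ therefore sum to at least $\sqrt m/2$, so one of them is at least $1/(4\sqrt m)$. That coordinate is a sum of at most $2m$ coordinates of $\xi^k-U\xi^k$. By the Cauchy–Schwarz inequality,
$$\|\xi^k-U\xi^k\|\ge\frac1{4\sqrt m\,\sqrt{2m}}\ge\frac1{6m}.\qquad\square$$

For comparison, suppose that $\operatorname{diam}C=M=2\sqrt2$, that $f$ is constant and that $\varepsilon=1/2$. Then (10) gives $\|y^k-Ty^k\|\le13\Lambda_k$.

**Remark 4.1** No preassigned sequence $\{\alpha_k\}$ achieves a bound $O(\Lambda_k)$ for all perturbations, even on $C=[-1,1]$.

If $\alpha_k\not\to0$, take $T\equiv0$, $f\equiv1$ and no perturbations. The residuals are then the numbers $\alpha_k$. If $\alpha_k\to0$, take $T=-I$, $f\equiv0$ and $y^0=1$, and let $e^k$, of size $\alpha_{k-1}$, restore $|y^k+e^k|=1$. Then $|y^{k+1}|=1-\alpha_k$, so the residual tends to $2$. In both cases $\Lambda_k\to0$.

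## 5 The superiorized version of the feedback viscosity algorithm

Let $C=X=H$ be a Hilbert space. Replace the viscosity step in Algorithm 4.1 of [5] by $A$. The inner subgradient loops produce summable displacements $e^k$, so Theorem 3.1 gives strong convergence. It remains to show that these displacements can now affect the limit.

Recall that $T$ is *averaged* if, for some $\nu>0$,
$$\|Tx-Ty\|^2\le\|x-y\|^2-\nu\|(x-Tx)-(y-Ty)\|^2,\quad\forall x,y\in H. \tag{11}$$
We say that $T$ satisfies a *linear error bound* if each bounded set admits $\kappa>0$ such that, on that set,
$$\operatorname{dist}(x,Fix(T))\le\kappa\|x-Tx\|. \tag{12}$$
Products and averages of projections onto finitely many half-spaces or hyperplanes with a common point have both properties; see [19].

**Theorem 5.1** *Let $T:H\to H$ be averaged and satisfy a linear error bound. Let* (H1)–(H3) *hold, and let $0<\varepsilon\le\bar\varepsilon<1$. Then:*

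(i) *every unperturbed orbit of $A$ converges R-linearly;*

(ii) *every sequence* (2) *with $\Sigma=\sum\beta_k<\infty$ has finite length;*

(iii) *if $\tilde y^0=y^0$ and $\tilde y^{k+1}=T(\tilde y^k+e^k)$, with the same perturbations as in* (ii)*, then*
$$\sup_k\|y^k-\tilde y^k\|\le K\varepsilon\big(\|y^0-Ty^0\|+\Sigma\big).$$

*The constant $K$ depends only on $\bar\varepsilon$, $\nu$, and the constants $\rho,\kappa$ for the ball $C_R$ with $R$ given by* (8)*.*

*Proof* First we find $N$ and $\eta_0>0$ such that
$$d(A^Nx)\le(1-\eta_0)d(x),\quad\forall x\in C_R. \tag{13}$$
We may assume that $d(x)>0$. Put
$$x^j=A^jx,\qquad v_j=x^{j+1}-x^j,\qquad d_j=\|v_j\|,\qquad r_j=x^j-Tx^j.$$
By (6), $\{d_j\}$ is nonincreasing. Write $d_N=(1-\eta)d_0$.

Lemma 2.1(i) says that $\|v_j+r_j\|\le\varepsilon d_j$. Hence
$$\langle r_j,v_j\rangle\le-(1-\varepsilon)d_j^2. \tag{14}$$

Let $t_j=\|Tx^{j+1}-Tx^j\|$, so that $t_j\le d_j$. The right side of (5) is at least $(1-\rho)(d_j-t_j)$. Combining this with (11), we obtain
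$$\nu\|r_{j+1}-r_j\|^2\le2d_0(d_j-t_j)\le\frac{4d_0}{1-\rho}(d_j-d_{j+1}).$$
Put $\mu=\nu(1-\rho)/4$. Summation and the Cauchy–Schwarz inequality give
$$\|r_N-r_j\|\le d_0\sqrt{N\eta/\mu},\qquad0\le j\le N. \tag{15}$$

Let $q$ be the projection of $x$ onto $Fix(T)$. By (12) and Lemma 2.1(i), $\|x-q\|\le2\kappa d_0$ and $\|r_N\|\le2d_0$. Since $I-T$ is monotone, (14) and (15) yield
$$\begin{aligned}0\le\langle r_N,x^N-q\rangle&=\langle r_N,x-q\rangle+\sum_{j<N}\big(\langle r_j,v_j\rangle+\langle r_N-r_j,v_j\rangle\big)\\&\le d_0^2\Big(4\kappa-N(1-\bar\varepsilon)(1-\eta)^2+N\sqrt{N\eta/\mu}\Big).\end{aligned}$$
Choosing $N=\lceil8\kappa/(1-\bar\varepsilon)\rceil$, we get
$$(1-\bar\varepsilon)\big((1-\eta)^2-\tfrac12\big)\le\sqrt{N\eta/\mu}.$$
This inequality fails for $\eta$ near zero. Hence $\eta\ge\eta_0$ for some $\eta_0>0$ depending only on $\bar\varepsilon,\nu,\rho,\kappa$. This proves (13). The step lengths of an unperturbed orbit thus decay geometrically, which gives (i).

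Next, put $\delta_k=d(y^k)$, $\bar L=2/(1-\bar\varepsilon)$ and $\ell=(1+\bar\varepsilon)/(1-\bar\varepsilon)$. Lemma 2.1(ii) gives $\|y^{k+N}-A^Ny^k\|\le\ell^N\sum_{j=k}^{k+N-1}\beta_j$. By (13),
$$\delta_{k+N}\le(1-\eta_0)\delta_k+\bar L\ell^N\sum_{j=k}^{k+N-1}\beta_j.$$
We also have $\delta_{k+1}\le\delta_k+\bar L\beta_k$, so each of the first $N$ terms is at most $\delta_0+\bar L\Sigma$. Summing over finitely many $k$ and passing to the limit, we find
$$\eta_0\sum_k\delta_k\le N\delta_0+N\bar L(1+\ell^N)\Sigma.$$
Since $d(y^k+e^k)\le\delta_k+\bar L\beta_k$ and $\delta_0\le\|y^0-Ty^0\|/(1-\bar\varepsilon)$, it follows that
$$\sum_kd(y^k+e^k)\le K\big(\|y^0-Ty^0\|+\Sigma\big), \tag{16}$$
with $K$ as described. This proves (ii).

Finally, Lemma 2.1(i) gives
$$\|y^{k+1}-\tilde y^{k+1}\|\le\|y^k-\tilde y^k\|+\varepsilon\,d(y^k+e^k).$$
Together with (16), this proves (iii). □

**Example 5.1** Let $T=P_V$ be the projection onto a closed subspace, and let $f$ be as in Example 2.2. Take the objective $\phi(x)=\langle c,x\rangle$ with $\|c\|=1$, so that $e^k=-\beta_kc$. Then $\tilde y^k\to P_Vy^0-\Sigma P_Vc$. Applying Theorem 5.1 with and without perturbations gives, as $\varepsilon\to0$,
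$$\phi\big(\lim_k y^k\big)=\phi\big(\lim_k A^ky^0\big)-\Sigma\|P_Vc\|^2+O(\varepsilon).$$
If $\Sigma>0$, $P_Vc\ne0$ and the gain is small, superiorization strictly lowers the objective at the limit. For the viscosity algorithm under (C1)–(C3), the improvement is always zero. This answers the second question.

**Remark 5.1** Averagedness cannot be dropped from Theorem 5.1, and case (b) of Theorem 3.1 does occur. The reflection $T(x_1,x_2)=(x_1,-x_2)$ satisfies (12). With Example 2.2 and $u=0$, we have $Ax=(1-\lambda(x))Tx$, where $\lambda(x)\le\alpha(x)$ and $\lambda(x)<1$ for $x\ne0$. An orbit with $x_2^0\ne0$ converges to $Fix(T)$, which forces $\sum\lambda(x^k)=\infty$. It therefore has infinite length.

## References

1. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81–86 (1975)
2. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
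3. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
4. Censor, Y, Davidi, R, Herman, GT: Perturbation resilience and superiorization of iterative algorithms. Inverse Probl. **26**, 065008 (2010)
5. Dong, QL, Zhao, J, He, S: Bounded perturbation resilience of the viscosity algorithm. J. Inequal. Appl. **2016**, 299 (2016)
6. He, S, Xu, HK, Dong, QL, Mei, N: Convergence analysis of the Halpern iteration with adaptive anchoring parameters. Math. Comput. **93**, 327–345 (2024)
7. Suh, JJ, Park, J, Ryu, EK: Continuous-time analysis of anchor acceleration. Adv. Neural Inf. Process. Syst. **36** (2023)
8. He, J, Dong, QL: Convergence rate of the Halpern iterations with possibly distinct anchor and initial guess. arXiv:2606.05630 (2026)
9. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
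10. Diakonikolas, J: Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion. arXiv:2506.17698 (2025)
11. Bravo, M, Cominetti, R, Lee, J: Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996 (2026)
12. Dumitru, N, Leuştean, L: Quantitative asymptotic regularity and $T$-asymptotic regularity for the inexact generalized Halpern iteration. arXiv:2603.17105 (2026)
13. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
14. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287–292 (1980)
15. Shioji, N, Takahashi, W: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Am. Math. Soc. **125**, 3641–3645 (1997)
16. Suzuki, T: Moudafi's viscosity approximations with Meir–Keeler contractions. J. Math. Anal. Appl. **325**, 342–352 (2007)
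17. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
18. Contreras, JP, Cominetti, R: Optimal error bounds for non-expansive fixed-point iterations in normed spaces. Math. Program. **199**, 343–374 (2023)
19. Cegielski, A, Reich, S, Zalas, R: Regular sequences of quasi-nonexpansive operators and their applications. SIAM J. Optim. **28**, 1508–1532 (2018)
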